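# Mismatched Decoding with All Auxiliary Costs at Once: Second-Order Rates and a Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** On continuous alphabets, cost-constrained random coding imitates constant-composition coding by means of a few auxiliary costs, tuned to the channel and the decoding metric. This paper asks what is lost when every cost is imposed at once, so that all codewords are permutations of one word.

Suppose that the LM rate is attained by an information density $i$ of finite variance. An ensemble depending only on the input distribution is shown to achieve the constant-composition second-order rate whenever $e^{i}$ has upper tail $o(t^{-1/2})$ under both the true and the tilted joint distribution. Under maximum-likelihood decoding, this condition is also necessary for the ensemble.

For a class of symmetric channels with likelihood bounded below, the condition is necessary for every code that must tolerate an unknown input-dependent bias, of sufficiently large amplitude, in the log-likelihood. A tail of order $t^{-\beta}$ with $\beta<1/2$ then forces a backoff from capacity of order $n^{1-\beta}$ nats, although each individual bias permits the usual normal approximation. When the amplitude is unrestricted, the new term is identified to within a factor $1+o(1)$.

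## I. Introduction

Multiplying a decoding metric $q(x,y)$ by a factor $e^{b(x)}$ has no effect on a constant-composition code. On a finite input alphabet, this immunity costs only $O(\log n)$ nats. On continuous alphabets, the standard substitute is cost-constrained random coding, which fixes the empirical means of finitely many functions. Scarlett, Martinez and Guillén i Fàbregas [1] showed that two such auxiliary costs reproduce the constant-composition second-order rate. They also gave a reason to keep the number small: in their bounds, each cost consumes $\frac12\log n$ nats.

The two costs depend on the channel and the metric, and the designer of a mismatched system may know neither precisely. It is therefore natural to ask for the price of imposing *all* auxiliary costs at once.

Two words agree on every additive cost exactly when one is a permutation of the other. For a word with $n$ distinct symbols, the usual comparison with an i.i.d. distribution loses a factor $n^n/n!$, or one nat per channel use. We show that the true price is governed by the upper tail of the information density, and that it can exceed the dispersion term.

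### A. System Setup

The alphabets $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, the channel $W$ is memoryless, and the metric $q:\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable. One of $M$ equiprobable codewords of length $n$ is sent, and the decoder selects a codeword $\mathbf x$ maximizing $\prod_j q(x_j,y_j)$. Error probabilities are averaged over the messages. Ties count as errors, but the converse results hold for any tie-breaking rule. The target error probability $\epsilon\in(0,1)$ is fixed.

We fix an input distribution $Q$, with output distribution $P_Y$. Throughout, $(X,Y)\sim Q\times W$, and $\bar X\sim Q$ is independent of $(X,Y)$.

### B. Notation

Logarithms are natural, and $\mathsf Q^{-1}$ is the inverse of the Gaussian tail function. We write $a^n(\mathbf x)=\sum_j a(x_j)$ and $u^+=\max\{u,0\}$. The permanent and Frobenius norm of a matrix $A$ are $\operatorname{per}A$ and $\|A\|_F$. The symbols $o_P$ and $O_P$ denote orders in probability, and $c$ is an absolute constant that may change from line to line.

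### C. Overview of Previous Work

For $s>0$ and measurable $a:\mathcal X\to\mathbb R$, let

$$
k(x,y)=e^{i_{s,a}(x,y)}=\frac{q(x,y)^se^{a(x)}}{\mathbb E[q(\bar X,y)^se^{a(\bar X)}]}. \tag{1}
$$

We call $(s,a)$ *admissible* if the denominator is positive and finite for $P_Y$-almost every $y$, and the negative part of $i_{s,a}(X,Y)$ is integrable. On the exceptional null set, the denominator is replaced by one. Put

$$
I_{s,a}=\mathbb E[i_{s,a}(X,Y)],\qquad V_{s,a}=\mathbb E\big[\operatorname{Var}[i_{s,a}(X,Y)\mid X]\big].
$$

The LM rate is the supremum of $I_{s,a}$ over admissible pairs. Its achievability on general alphabets goes back to Ganti, Lapidoth and Telatar [2]; see also [3] and the survey [4].

The cost-constrained ensemble of [1] draws each codeword from $Q^n$ conditioned on

$$
\mathcal D_n=\big\{\mathbf x:\ |a_l^n(\mathbf x)-n\mathbb E[a_l(X)]|\le\delta,\ l=1,\dots,L\big\}. \tag{2}
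$$

If the costs are square integrable and $\delta$ is large enough, then $\mu_n=Q^n(\mathcal D_n)=\Omega(n^{-L/2})$ [1, Prop. 1]. When all moments are finite, the two costs $a(x)$ and $\mathbb E[i_{s,a}(X,Y)\mid X=x]$ achieve [1, Sec. IV-A]

$$
\log M\ge nI_{s,a}-\sqrt{nV_{s,a}}\,\mathsf Q^{-1}(\epsilon)+O(\log n).
$$

Later refinements treat finite alphabets [5] or a fixed number of costs [6]. Worst-case rates and exponents over a class of channels are studied in [7].

Codes consisting of permutations of one word go back to Slepian [8]. The output distribution induced by a random permutation was compared with a product distribution by Tang and Polyanskiy [9] for finite alphabets, and by Han and Niles-Weed [10], [11] in general. The latter work is the closest to our method. It expresses a $\chi^2$-divergence as the permanent of a positive semidefinite doubly stochastic matrix, and obtains bounds independent of $n$ from finite $\chi^2$-information and a spectral gap. Exact asymptotics of related permanents, for bounded continuous log-kernels, are given in [12].

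The threshold found here lies in the region of infinite $\chi^2$-information. Moreover, under mismatch the relevant matrix need not be symmetric or doubly stochastic.

### D. Contributions

1. Section II gives a non-asymptotic bound for random permutations of an arbitrary word. The alphabet size is replaced by a function of a single-letter confusion matrix.
2. Section III shows that one ensemble achieves $nI_{s,a}-\sqrt{nV_{s,a}}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n)$ whenever $(s,a)$ attains the LM rate, $i_{s,a}$ has finite variance, and two tails of $k$ are $o(t^{-1/2})$. For maximum-likelihood (ML) decoding with finite information variance, the tail condition is necessary and sufficient for this ensemble.
3. Section IV considers *homogeneous* channels, which include additive noise on a compact group with density bounded below. It shows that the same threshold binds every code that tolerates all biases of a sufficiently large amplitude. For power-law tails and unrestricted amplitude, the resulting term is determined. In one example, for any $\beta\in(\frac14,\frac12]$ and $n$ a power of two, the optimal size satisfies
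$$
\log M=nC-Cn^{1-\beta}-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).
$$

## II. Random-Coding Bound and Ensemble

Given $\mathbf z\in\mathcal X^n$, let the codewords be independent, uniformly random permutations of $\mathbf z$. Denote the resulting error probability by $\bar p_e(n,M\mid\mathbf z)$.

For $u\in[0,1]$, define

$$
\psi(u)=1+\int_0^1\log\big(u+v(1-u)\big)\,dv=\frac{u\log(1/u)}{1-u}. \tag{3}
$$

The integral form shows that $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. We also have

$$
\psi(u)\le u\log(e/u),\qquad \psi(u)\le 4u^{3/4}. \tag{4}
$$

The first bound follows from $\psi(u)=u\log(1/u)+u\psi(u)$, and the second from $\log(1/u)\le4(u^{-1/4}-1)$.

**Lemma 1.** *Let $A$ be a nonnegative $n\times n$ matrix with column sums at most one. Then*

$$
\operatorname{per}A\le\frac{n!}{n^n}e^{\Phi(A)},\qquad\text{where}\quad \Phi(A)=5\sum_{i,j}A_{ij}\psi(A_{ij})\le 5n\,\psi\Big(\frac{\|A\|_F^2}{n}\Big). \tag{5}
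$$

*Proof:* See Appendix A. ∎

The proof is the random-order entropy argument of Radhakrishnan [13], with an auxiliary sampling matrix as in Anari and Rezaei [14]. Closely related inequalities appear in [15], [16], and no novelty is claimed for this step.

**Theorem 1.** *Fix $\mathbf z$. Let $f(x,y)=q(x,y)^se^{a(x)}/d(y)$, where $s>0$ and the positive measurable function $d$ is such that $\frac1n\sum_if(z_i,y)\le1$ for all $y$. Let $Y_j\sim W(\cdot|z_j)$ be independent, and set $A_{ij}=\frac1n\mathbb E[f(z_i,Y_j)]$. Then, for every $\gamma>0$,*

$$
\bar p_e(n,M\mid\mathbf z)\le\mathbb P\Big[\sum_{j}\log f(z_j,Y_j)\le\log M+\Phi(A)+\gamma\Big]+e^{-\gamma}. \tag{6}
$$

*Proof:* By symmetry, we may assume that $\mathbf z$ is sent. Since $a^n$ is constant on the codebook, $f$ and $q$ rank the codewords identically. By the union bound and Markov's inequality, the error probability given $\mathbf Y$ is at most

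$$
M\,\frac{\operatorname{per}[f(z_i,Y_j)]}{n!\,\prod_jf(z_j,Y_j)}.
$$

Outside the event in (6), this is at most $e^{-\Phi(A)-\gamma}\operatorname{per}[f(z_i,Y_j)]/n!$. The columns of this matrix are independent, so its permanent has mean $n^n\operatorname{per}A$. Lemma 1 completes the proof. ∎

In view of (4) and (5), $\|A\|_F^2$ acts as an effective alphabet size.

It remains to choose the word. Fix a measurable map $g:[0,1]\to\mathcal X$ carrying Lebesgue measure to $Q$; on the real line, the quantile function will do. Let

$$
Z_j=g\Big(\frac{j-1+U_j}{n}\Big),\qquad j=1,\dots,n, \tag{7}
$$

where the $U_j$ are independent and uniform on $[0,1]$.

The *permutation ensemble* draws $\mathbf Z$ once, and then draws $M$ random permutations of it. It depends on neither $W$ nor $q$. Let $M^{\rm perm}(n,\epsilon)$ be the largest $M$ for which $\mathbb E[\bar p_e(n,M\mid\mathbf Z)]\le\epsilon$.

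With $Y_j\sim W(\cdot|Z_j)$, the pairs $(Z_j,Y_j)$ are independent, and *the average of their distributions is exactly $Q\times W$*. This fact is used repeatedly below.

**Lemma 2.** *If $\mathbb E[F(X,Y)^2]<\infty$, then $n^{-1/2}\big(\sum_jF(Z_j,Y_j)-n\mathbb E[F(X,Y)]\big)$ converges in distribution to a centered normal variable of variance $\mathbb E[\operatorname{Var}[F(X,Y)\mid X]]$.*

*Proof:* Let $\bar F(x)=\mathbb E[F(X,Y)\mid X=x]$. The variables $F(Z_j,Y_j)-\bar F(Z_j)$ are independent and centered, and their average distribution does not depend on $n$. Hence their normalized sum has the stated variance and satisfies Lindeberg's condition.

The sum $\sum_j\bar F(Z_j)$ has mean $n\mathbb E[F(X,Y)]$. Its variance is $n$ times the squared $L^2$ distance from $\bar F\circ g$ to the functions that are constant on the $n$ cells in (7). This distance tends to zero, since continuous functions are dense in $L^2[0,1]$. ∎

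The last step is the familiar variance reduction of stratified sampling [17].

## III. Second-Order Coding Rates

### A. General Decoding Metrics

By (1), $\mathbb E[k(\bar X,y)]=1$ for almost every $y$. We call an admissible pair $(s,a)$ *stationary* if, in addition,

$$
m(x):=\int k(x,y)P_Y(dy)=1\quad\text{for $Q$-almost every }x. \tag{8}
$$

This is the optimality condition of [1, App. C], and every pair attaining a finite LM rate satisfies it. Indeed, $\mathbb E[m(X)]=1$. By Jensen's inequality, replacing $a$ by $a-\log\frac{1+m}{2}$ increases $I_{s,a}$ by at least

$$
-\mathbb E\Big[\log\frac{1+m(X)}2\Big]-\log\mathbb E\Big[\frac{2m(X)}{1+m(X)}\Big],
$$

which is positive unless (8) holds.

Let $\widetilde{\mathbb P}$ denote the tilted distribution $k(x,y)Q(dx)P_Y(dy)$, with expectation $\widetilde{\mathbb E}$. Define

$$
\tau(t)=\mathbb P[k(X,Y)>t]+\widetilde{\mathbb P}[k>t].
$$

**Theorem 2.** *Let $(s,a)$ be stationary, with $\mathbb E[i_{s,a}(X,Y)^2]<\infty$.*

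1. *If $\tau(t)=o(t^{-1/2})$ as $t\to\infty$, then*
$$
\log M^{\rm perm}(n,\epsilon)\ge nI_{s,a}-\sqrt{nV_{s,a}}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).
$$
2. *If $\tau(t)=O(t^{-\beta})$ for some $\beta\in(0,\frac12]$, then $\log M^{\rm perm}(n,\epsilon)\ge nI_{s,a}-O(n^{1-\beta})$.*

To prove this, we apply Theorem 1 conditionally on $\mathbf Z$, with

$$
f(x,y)=\frac{k(x,y)}{\Lambda(y)},\qquad\Lambda(y)=\max\Big\{\frac1e,\ \frac1n\sum_ik(Z_i,y)\Big\}.
$$

Two losses appear. The first, $L_n=\sum_j\log\Lambda(Y_j)$, comes from replacing $Q$ by $n$ symbols. The second, $\Phi(A)$, comes from sampling those symbols without replacement. Both are controlled by

$$
\Delta_n=n^{1/4}\int_0^n\frac{\tau(t)}{t^{1/4}}\,dt+n\int_n^\infty\frac{\tau(t)}{t}\,dt.
$$

**Lemma 3.** *If $(s,a)$ is stationary, then $\mathbb E[L_n^+]+\mathbb E[\Phi(A)]\le c(1+\Delta_n)$.*

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Averaging (6) with $\gamma=n^{1/4}$ bounds the ensemble error probability by

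$$
\mathbb P\Big[\sum_ji_{s,a}(Z_j,Y_j)\le\log M+L_n^++\Phi(A)+n^{1/4}\Big]+e^{-n^{1/4}}.
$$

We have $\Delta_n=o(\sqrt n)$ in the first case, and $\Delta_n=O(n^{1-\beta})$ in the second. By Lemma 3 and Markov's inequality, $L_n^++\Phi(A)$ is $o_P(\sqrt n)$ and $O_P(n^{1-\beta})$ respectively. Both claims now follow from Lemma 2. ∎

### B. Maximum-Likelihood Decoding

In the rest of the main text, we suppose that $W(dy|x)=w(x,y)P_Y(dy)$ for a finite measurable density $w$, and we write

$$
\pi(t)=\mathbb P[w(X,Y)>t].
$$

For $q=w$, the pair $(s,a)=(1,0)$ is stationary, $k=w$, and $\tau=2\pi$.

We use the following form of the standard change-of-measure converse [18], [19].

**Lemma 4.** *Let $r>0$ be a probability density with respect to $P_Y$. For any codebook, any decoder, any nonempty set $\mathcal G$ of messages, and any $\gamma>0$,*

$$
\frac1M\sum_{m\in\mathcal G}\mathbb P[\text{correct}\mid m]\le\max_{m\in\mathcal G}\mathbb P\Big[\sum_j\log\frac{w(x_j^{(m)},Y_j)}{r(Y_j)}>\log M-\gamma\ \Big|\ m\Big]+e^{-\gamma}.
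$$

*Proof:* Outside the displayed event, the output distribution given $m$ is at most $Me^{-\gamma}(rP_Y)^n$. Sum this bound over the disjoint decoding regions. For a randomized decoder, use the decision probabilities in place of the regions. ∎

The useful choice of $r$ favors the outputs that point strongly to one of the available symbols. For a word $\mathbf z$, let

$$
\mathcal B=\bigcup_i\{y:w(z_i,y)>16n\},\qquad r(y)=\frac{e^{\mathbb 1\{y\in\mathcal B\}}}{1+(e-1)P_Y(\mathcal B)}. \tag{9}
$$

Write $\pi_n(x)=W(\{y:w(x,y)>16n\}\mid x)$. Then $P_Y(\mathcal B)\le\frac1{16n}\sum_i\pi_n(z_i)$, and therefore

$$
\sum_j\log r(y_j)\ge\sum_j\mathbb 1\{y_j\in\mathcal B\}-\frac18\sum_i\pi_n(z_i). \tag{10}
$$

**Theorem 3.** *Let $q=w$, suppose that $\log w(X,Y)$ has finite variance, and put $I=I_{1,0}$ and $V=V_{1,0}$. Then*

$$
\log M^{\rm perm}(n,\epsilon)\le nI-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)-\tfrac78\,n\pi(16n)+o(\sqrt n). \tag{11}
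$$

*Consequently, $\log M^{\rm perm}(n,\epsilon)=nI-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n)$ if and only if $\pi(t)=o(t^{-1/2})$.*

*Proof:* Given $\mathbf Z$, apply Lemma 4 to all messages, with $r$ as in (9) and $\gamma=n^{1/4}$. The probability in the lemma is the same for every permutation of $\mathbf Z$. Averaging, with $M=M^{\rm perm}(n,\epsilon)$, gives

$$
1-\epsilon-o(1)\le\mathbb P\Big[\sum_j\log w(Z_j,Y_j)-\sum_j\log r(Y_j)>\log M-n^{1/4}\Big].
$$

By (10),

$$
\sum_j\log r(Y_j)\ge\sum_j\Big(\mathbb 1\{w(Z_j,Y_j)>16n\}-\tfrac18\pi_n(Z_j)\Big).
$$

The terms on the right are independent. Their sum has mean $\frac78n\pi(16n)$ and variance at most $2n\pi(16n)=o(n)$. Lemma 2 now yields (11).

If the normal approximation holds, then (11) forces $n\pi(16n)=o(\sqrt n)$. Since $\pi$ is monotone, this is equivalent to $\pi(t)=o(t^{-1/2})$. The reverse implication follows from Theorem 2 and (11). ∎

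The condition holds if $\mathbb E[w(X,Y)^{1/2}]<\infty$, that is, if the Rényi divergence of order $3/2$ between $Q\times W$ and $Q\times P_Y$ is finite. It fails if the divergence of some smaller order is infinite.

## IV. Coding for an Unknown Bias

Theorem 3 concerns one ensemble. This section shows that, for a class of channels, no other construction avoids the threshold.

### A. Technical Assumptions and Definitions

We call $(W,Q)$ *homogeneous* if the following conditions hold:

1. The distribution of $w(x,Y)$ under $Y\sim W(\cdot|x)$ is the same for every $x$.
2. Under this distribution, $\log w(x,Y)$ has mean $C$ and finite variance $V$.
3. There is a constant $w_0>0$ such that $w\ge w_0$.

Then $C$ is the capacity. Moreover, whichever word $\mathbf x$ is sent, $\sum_j\log w(x_j,Y_j)$ is an i.i.d. sum with the same distribution. Examples include additive noise on a compact metrizable group, with $Q$ uniform and a noise density that is bounded below and satisfies the second condition.

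We consider the metrics

$$
q_b(x,y)=w(x,y)e^{b(x)},
$$

where the *bias* $b$ is bounded and measurable.

A known bias is harmless at second order. With the single cost $a=-b$, the bound in the proof of [1, Thm. 5] shows that the error probability is at most

$$
\mathbb E\Big[\min\Big\{1,\ Me^{2\delta}\mu_n^{-1}\prod_jw(X_j,Y_j)^{-1}\Big\}\Big].
$$

This achieves $nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n)$, which is optimal by Lemma 4 with $r=1$.

For an unknown bias, let $M_H(n,\epsilon)$ be the largest size of a codebook whose error probability is at most $\epsilon$ under every $q_b$ with $\sup_x|b(x)|\le H$. The value $H=\infty$ means that all bounded biases are allowed. A codebook consisting of permutations of one word does not feel the bias, so

$$
M_H(n,\epsilon)\ge M_\infty(n,\epsilon)\ge M^{\rm perm}(n,\epsilon). \tag{12}
$$

### B. Number of Auxiliary Costs Required

No finite list of costs protects against all bounded biases, even at first order.

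**Proposition 1.** *Let $(W,Q)$ be homogeneous, with $Q$ atomless. For any costs $a_1,\dots,a_L\in L^2(Q)$ and any $R>0$, there is a bounded bias $b$ with the following property. For every sufficiently large $\delta$, the error probability of the ensemble (2) at rate $R$ under $q_b$ tends to one.*

*Proof:* See Appendix C. ∎

### C. Arbitrary Codes

**Theorem 4.** *Let $(W,Q)$ be homogeneous, and let $2(C-\log w_0)<H\le\infty$. Then*

$$
\log M_H(n,\epsilon)\le nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)-\tfrac38\,n\pi(16n)+o(\sqrt n). \tag{13}
$$

*Moreover:*

1. *$\log M_H(n,\epsilon)=nC-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n)$ if and only if $\pi(t)=o(t^{-1/2})$.*
2. *If $\pi(t)=\Theta(t^{-\beta})$ with $\beta\in(0,\frac12)$, then $\log M_H(n,\epsilon)=nC-\Theta(n^{1-\beta})$.*

*Proof:* It suffices to prove (13) for finite $H$. Take a codebook as in the definition of $M_H$. Let $\mathbf z$ be its first codeword and $\mathcal S=\{z_1,\dots,z_n\}$, and choose the bias $b(x)=H\cdot\mathbb 1\{x\in\mathcal S\}$. Let $\mathcal G$ be the set of messages whose codewords have at least $n/2$ entries in $\mathcal S$.

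The log-metric of $\mathbf z$ is always at least $n(\log w_0+H)$. A transmitted codeword $\mathbf x$ outside $\mathcal G$ can therefore be decoded correctly only if

$$
\frac1n\sum_j\log w(x_j,Y_j)\ge\log w_0+\frac H2.
$$

The right-hand side exceeds $C$, so this event has probability $o(1)$, uniformly in $\mathbf x$.

Now suppose that a codeword $\mathbf x$ in $\mathcal G$ is sent. With $r$ as in (9), inequality (10) gives

$$
\sum_j\log r(Y_j)\ge\sum_{j:\,x_j\in\mathcal S}\mathbb 1\{w(x_j,Y_j)>16n\}-\tfrac18\,n\pi(16n).
$$

The sum on the right is binomial, with between $n/2$ and $n$ trials and success probability $\pi(16n)\to0$. The right-hand side is thus at least $\frac38n\pi(16n)-o_P(\sqrt n)$, uniformly in $\mathbf x$. Lemma 4 with $\gamma=n^{1/4}$, together with the central limit theorem for $\sum_j\log w(x_j,Y_j)$, gives (13).

The two numbered claims follow from (12), (13) and Theorem 2. ∎

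For instance, consider additive noise on the circle $[-\frac12,\frac12)$, with a density lying between two positive multiples of $|u|^{-\alpha}$, where $0<\alpha<1$. Then $\pi(t)=\Theta(t^{-(1-\alpha)/\alpha})$. The normal approximation holds for $M_H$ exactly when $\alpha<\frac23$. For $\alpha>\frac23$, the backoff is $\Theta(n^{2-1/\alpha})$.

### D. Refined Asymptotics

For a word $\mathbf z$, define

$$
\bar w(y)=\frac1n\sum_iw(z_i,y),\qquad D(\mathbf z)=\int\bar w\log\bar w\,dP_Y.
$$

On a homogeneous channel, the empirical distribution of $\mathbf z$ has mutual information $C-D(\mathbf z)$. Hence, with $D_n=\inf_{\mathbf z}D(\mathbf z)$, the quantity $C_n=C-D_n$ is the supremum of the mutual information over compositions of length $n$.

A footnote in [1] observes that proofs by quantization need the quantized mutual information to converge quickly. The next theorem shows that, for an unknown bias, the speed of convergence is itself a term of the optimal rate.

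**Theorem 5.** *Let $(W,Q)$ be homogeneous, with $\pi(t)=O(t^{-\beta})$ for some $\beta\in(0,\frac12)$. Then*

$$
\log M_\infty(n,\epsilon)=nC_n-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n)+O(n^{1-2\beta}\log n). \tag{14}
$$

*If $\pi(t)=\Theta(t^{-\beta})$, then $n(C-C_n)=\Theta(n^{1-\beta})$, and this term dominates both remainders.*

*Proof:* We begin with some properties of $D(\mathbf z)$, and then prove the two directions of (14).

*1) Preliminaries.* When $\mathbf z$ is sent, $\sum_j\log\bar w(Y_j)$ has mean $nD(\mathbf z)$. For the random word (7) we have $\bar w\le\Lambda$, so Lemma 3 gives $nD_n=O(n^{1-\beta})$.

In the other direction, $D(\mathbf z)\ge\int\bar w\log r\,dP_Y$ for every density $r$. Thus (10) gives $nD_n\ge\frac78n\pi(16n)$. This proves the last assertion of the theorem.

The variance of $\sum_j\log\bar w(Y_j)$ is at most $n\int\bar w\log^2\bar w\,dP_Y$. By Jensen's inequality,

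$$
\int\bar w^{1+\beta/2}dP_Y\le\mathbb E[w(X,Y)^{\beta/2}]<\infty,
$$

so the functions $\bar w\log^2\bar w$ are uniformly integrable over all words. If $D(\mathbf z)\to0$, then $\bar w\to1$ in $L^1(P_Y)$ by Pinsker's inequality, and hence $\int\bar w\log^2\bar w\,dP_Y\to0$. We conclude that

$$
\sum_j\log\bar w(Y_j)=nD(\mathbf z)+\begin{cases}O_P(\sqrt n)&\text{for any sequence of words},\\ o_P(\sqrt n)&\text{if }D(\mathbf z)\to0.\end{cases} \tag{15}
$$

*2) Converse.* Take a codebook as in the definition of $M_\infty$. Choose a bounded $b_0$ whose values on the finitely many symbols in use are linearly independent over the rationals. Then $b_0^n(\mathbf x)$ determines the composition of a codeword $\mathbf x$. Let $\mathbf z$ be a codeword maximizing $b_0^n$.

Since $w_0\le w<\infty$, a sufficiently large multiple of $b_0$ makes every codeword of another composition lose to $\mathbf z$ with probability at least $1-1/n$. Apply Lemma 4 to the remaining codewords, with $r=\bar w$. With $Y_j\sim W(\cdot|z_j)$, we obtain

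$$
1-\epsilon-o(1)\le\mathbb P\Big[\sum_j\log w(z_j,Y_j)-\sum_j\log\bar w(Y_j)>\log M-n^{1/4}\Big].
$$

Every subsequence has a further subsequence along which $D(\mathbf z)\in[0,C]$ converges. Since $D_n\to0$, (15) shows that $\sum_j\log\bar w(Y_j)\ge nD_n-o_P(\sqrt n)$, whether the limit is zero or positive. The central limit theorem then gives

$$
\log M_\infty(n,\epsilon)\le nC_n-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).
$$

*3) Achievability.* Choose $\mathbf z$ with $D(\mathbf z)\le D_n+1/n$, and apply Theorem 1 with $f=w/\bar w$ and $\gamma=n^{1/4}$. By (15) and the central limit theorem, it suffices to show that $\Phi(A)=O(n^{1-2\beta}\log n)$. By (4) and (5), this follows from

$$
\|A\|_F^2=O(n^{1-2\beta}). \tag{16}
$$

To prove (16), note that $A=T^*T$, where $T:\mathbb R^n\to L^2(P_Y)$ is given by

$$
(Tv)(y)=\frac{\sum_iv_i\,w(z_i,y)}{\sqrt{n\bar w(y)}}.
$$

Thus $\|A\|_F^2=\|T\|_4^4$, where $\|\cdot\|_p$ is the Schatten norm, that is, the $\ell^p$ norm of the singular values.

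Let $l^*=\lceil\log_2n\rceil+1$. Split $w=\sum_{l=0}^{l^*}w^{(l)}$ according to its value, as follows:

- $w^{(0)}$ is the part where $w\le1$;
- $w^{(l)}$ is the part where $2^{l-1}<w\le2^l$, for $0<l<l^*$;
- $w^{(l^*)}$ is the part where $w>2^{l^*-1}$.

By homogeneity, $p_l=\int w^{(l)}(x,y)P_Y(dy)$ does not depend on $x$, and $p_l=O(2^{-\beta l})$. Let $T_l$ be defined like $T$, with $w^{(l)}$ in the numerator.

Since $\sum_iw^{(l)}(z_i,y)\le n\bar w(y)$, the Cauchy–Schwarz inequality gives

$$
\|T_lv\|^2\le\sum_iv_i^2\int w^{(l)}(z_i,y)P_Y(dy)=p_l\|v\|^2.
$$

Furthermore,

$$
\|T_l\|_2^2=\sum_i\int\frac{w^{(l)}(z_i,y)^2}{n\bar w(y)}P_Y(dy)\le\frac{2^lp_l}{w_0}.
$$

For $l<l^*$, this uses $\bar w\ge w_0$. For $l=l^*$, it uses $w(z_i,y)\le n\bar w(y)$, $n\le2^{l^*}$ and $w_0\le1$.

Multiplying the two bounds gives

$$
\|T_l\|_4^4\le\|T_l\|_\infty^2\,\|T_l\|_2^2=O(2^{(1-2\beta)l}).
$$

Since $\beta<\frac12$, the triangle inequality yields $\|T\|_4\le\sum_l\|T_l\|_4=O(n^{(1-2\beta)/4})$. This proves (16). ∎

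### E. Example

Let the input be an infinite binary sequence, and let $Q$ be fair coin tossing. Fix $\lambda\in(0,1)$ and $\beta\in(0,\frac12]$. The channel draws a length $\ell\ge0$ with probability $\rho_\ell=(1-2^{-\beta})2^{-\beta\ell}$. With probability $\lambda$ it outputs the first $\ell$ input bits, and otherwise it outputs $\ell$ fair bits. For an output string $y$ of length $\ell$,

$$
w(x,y)=1-\lambda+\lambda2^\ell\,\mathbb 1\{y\text{ is a prefix of }x\}.
$$

This channel is homogeneous, with $w_0=1-\lambda$ and $\pi(t)=\Theta(t^{-\beta})$. Its information density has finite moments of all orders. With $\varphi(u)=u\log u$, its capacity is

$$
C=\sum_\ell\rho_\ell d_\ell,\qquad d_\ell=2^{-\ell}\varphi(1-\lambda+\lambda2^\ell)+(1-2^{-\ell})\varphi(1-\lambda).
$$

By convexity, $d_\ell\le\lambda\ell\log2$. The amplitude required in Theorem 4 can therefore be made arbitrarily small by decreasing $\lambda$.

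Let $n_y$ be the number of entries of $\mathbf z$ having prefix $y$. Then

$$
D(\mathbf z)=\sum_\ell\rho_\ell\,2^{-\ell}\sum_{y\in\{0,1\}^\ell}\varphi\Big(1-\lambda+\lambda2^\ell\frac{n_y}{n}\Big).
$$

By convexity, each inner sum is smallest when the counts $n_y$ differ by at most one. If $n=2^\nu$, this happens at all lengths simultaneously when the entries have distinct prefixes of length $\nu$. Lengths up to $\nu$ then contribute nothing, and length $\nu+\ell$ contributes $\rho_{\nu+\ell}d_\ell=n^{-\beta}\rho_\ell d_\ell$. Hence $D_n=Cn^{-\beta}$ exactly.

For $\frac14<\beta\le\frac12$, Theorem 5 therefore gives, along powers of two,

$$
\log M_\infty(n,\epsilon)=nC-Cn^{1-\beta}-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).
$$

For $\beta=\frac12$, the theorem is applied with any exponent in $(\frac14,\frac12)$. In this boundary case the backoff is still of order $\sqrt n$, but its coefficient becomes $\sqrt V\,\mathsf Q^{-1}(\epsilon)+C$. For $\beta\le\frac14$, the backoff along powers of two is $(C+o(1))n^{1-\beta}$.

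## V. Discussion and Conclusion

Imposing every auxiliary cost removes the need to tune the ensemble to the channel and the metric. Under the first set of conditions in Theorem 2, doing so is free at second order. For homogeneous channels with heavier power-law tails, an unknown bias changes the order of the backoff from capacity. Theorem 5 locates the cause: the leading loss comes from having only $n$ input symbols, while the dependence within a random permutation contributes a lower-order term.

Several limitations remain. The remainder in Theorem 2 is not uniform over channels, and it is weaker than the $O(\log n)$ remainder available with tuned costs. Necessity of the tail condition has been proved only for metrics that differ from the likelihood by a bias. In the converses of Theorems 4 and 5, the bias depends on the codebook, as the definition of $M_H$ permits. Finally, we have not determined whether a further term of order $n^{1-2\beta}$ is actually present in (14).

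## Appendix

### A. Proof of Lemma 1

We may assume that $\operatorname{per}A>0$. Define

$$
\psi_{ij}=\psi(\min\{1,eA_{ij}\}),\qquad\lambda_j=\max\Big\{1,\sum_iA_{ij}e^{\psi_{ij}}\Big\},\qquad B_{ij}=\frac{A_{ij}e^{\psi_{ij}}}{\lambda_j}.
$$

The column sums of $B$ are at most one, and $B_{ij}\le\min\{1,eA_{ij}\}$. Since $\psi$ is increasing,

$$
\log\frac{A_{ij}}{B_{ij}}\le\log\lambda_j-\psi(B_{ij})\qquad\text{whenever }A_{ij}>0. \tag{17}
$$

Let $\sigma$ be a random permutation with distribution $\mu(\sigma)=\prod_jA_{\sigma(j)j}/\operatorname{per}A$.

Given distinct $t_1,\dots,t_n\in(0,1)$, visit the columns in decreasing order of $t_j$. Match column $j$ to an unused row $i$ with probability proportional to $B_{ij}$, and stop if all of these weights vanish. A permutation in the support of $\mu$ is produced with probability

$$
\nu(\sigma)=\prod_j\frac{B_{\sigma(j)j}}{R_j},\qquad R_j=\sum_{l:\,t_l\le t_j}B_{\sigma(l)j}.
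$$

Since $\sum_\sigma\nu(\sigma)\le1$, we have $\mathbb E_\mu[\log(\mu/\nu)]\ge0$. Together with (17), this gives

$$
\log\operatorname{per}A\le\sum_j\Big(\log\lambda_j+\mathbb E_\mu\big[\log R_j-\psi(B_{\sigma(j)j})\big]\Big).
$$

Now average over independent uniform $t_1,\dots,t_n$. Given $\sigma$ and $t_j$, and with $u=B_{\sigma(j)j}$, the mean of $R_j$ is at most $u+t_j(1-u)$. By Jensen's inequality and (3), the mean of $\log R_j$ given $\sigma$ is at most $\psi(u)-1$. Therefore

$$
\operatorname{per}A\le e^{-n}\prod_j\lambda_j\le\frac{n!}{n^n}\prod_j\lambda_j.
$$

Concavity and $\psi(0)=0$ give $\psi_{ij}\le e\,\psi(A_{ij})$. Since also $\psi_{ij}\le1$,

$$
\log\lambda_j\le\sum_iA_{ij}(e^{\psi_{ij}}-1)\le e(e-1)\sum_iA_{ij}\psi(A_{ij}).
$$

As $e(e-1)<5$, the first inequality in (5) follows. The second is Jensen's inequality with weights $A_{ij}/n$, any missing mass being placed at zero.

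### B. Proof of Lemma 3

Write $k_{ij}=k(Z_i,Y_j)$ and $J=\int_0^n\tau(t)\,dt\le\Delta_n$. The variables $Z_i$ and $Y_j$ are independent for $i\ne j$. Thus, for any nonnegative function $F$,

$$
\sum_{i\ne j}\mathbb E[F(k_{ij})]\le n^2\,\mathbb E[F(k(\bar X,Y))],\qquad\sum_j\mathbb E[F(k_{jj})]=n\,\mathbb E[F(k(X,Y))]. \tag{18}
$$

*1) The term $\Phi(A)$.* We have $f(Z_i,Y_j)/n\le e\min\{1,k_{ij}/n\}$. By (4), Jensen's inequality for $u\mapsto u^{7/4}$, and (18),

$$
\begin{aligned}
\mathbb E[\Phi(A)]&\le c\sum_{i,j}\mathbb E\big[\min\{1,k_{ij}/n\}^{7/4}\big]\\
&\le cn\Big(\widetilde{\mathbb E}\big[\min\{1,k/n\}^{3/4}\big]+\mathbb E\big[\min\{1,k(X,Y)/n\}^{3/4}\big]\Big)\le c\Delta_n.
\end{aligned}
$$

*2) Decomposition of $L_n$.* For $u,v\ge0$,

$$
\log\max\{e^{-1},u+v\}\le\log\max\{e^{-1},u\}+\log(1+ev)\le u-1+\log(1+ev).
$$

Apply this with $u=\frac1n\sum_{i\ne j}k_{ij}$ and $v=k_{jj}/n$, and put $\hat k_{ij}=k_{ij}\mathbb 1\{k_{ij}\le n\}$. Summing over $j$ gives

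$$
L_n\le S+\frac1n\sum_{i\ne j}k_{ij}\mathbb 1\{k_{ij}>n\}+\sum_j\log\Big(1+\frac{ek_{jj}}n\Big),\qquad S=\frac1n\sum_{i\ne j}\hat k_{ij}-n.
$$

By (18), the second term has mean at most $n\tau(n)\le J$. The third has mean at most

$$
n\int_0^\infty\tau(t)\min\Big\{\frac en,\frac1t\Big\}\,dt\le e\Delta_n.
$$

Both terms are nonnegative, so it remains to bound $\mathbb E[S^+]$.

*3) The truncated sum.* Define

$$
\xi_i=\frac1n\sum_{j\ne i}\mathbb E[\hat k_{ij}\mid Z_i],\qquad\eta_j=\frac1n\sum_{i\ne j}\mathbb E[\hat k_{ij}\mid Y_j].
$$

Stationarity (8) gives $0\le\xi_i\le1$, and the normalization in (1) gives $0\le\eta_j\le1$. Let $N=-\mathbb E[S]$. Then

$$
N=\sum_i\mathbb E[1-\xi_i]=\sum_j\mathbb E[1-\eta_j]\ge0.
$$

The $\xi_i$ are independent, and $\operatorname{Var}[\xi_i]\le\mathbb E[(1-\xi_i)^2]\le\mathbb E[1-\xi_i]$. Hence $\sum_i\xi_i$ has variance at most $N$. The same holds for $\sum_j\eta_j$.

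Next let

$$
\zeta_{ij}=\hat k_{ij}-\mathbb E[\hat k_{ij}\mid Z_i]-\mathbb E[\hat k_{ij}\mid Y_j]+\mathbb E[\hat k_{ij}].
$$

Up to an additive constant,

$$
S=\sum_i\xi_i+\sum_j\eta_j+\frac1n\sum_{i\ne j}\zeta_{ij}.
$$

The variable $\zeta_{ij}$ has mean zero given either of the independent pairs $(Z_i,Y_i)$ and $(Z_j,Y_j)$. It is therefore uncorrelated with $\zeta_{i'j'}$ unless $\{i,j\}=\{i',j'\}$. By (18),

$$
\operatorname{Var}\Big[\frac1n\sum_{i\ne j}\zeta_{ij}\Big]\le\frac2{n^2}\sum_{i\ne j}\mathbb E[\hat k_{ij}^2]\le2\,\widetilde{\mathbb E}\big[k\mathbb 1\{k\le n\}\big]\le2J.
$$

It follows that $\operatorname{Var}[S]\le(2\sqrt N+\sqrt{2J})^2\le8N+4J$. No bound on $N$ is needed, because the negative mean of $S$ absorbs the corresponding fluctuations:

$$
\mathbb E[S^+]=\tfrac12\big(\mathbb E|S|-N\big)\le\tfrac12\Big(\sqrt{N^2+8N+4J}-N\Big)\le2+\sqrt J\le3+\Delta_n.
$$

This completes the proof.

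### C. Proof of Proposition 1

Since $Q$ is atomless, the bounded functions form an infinite-dimensional subspace of $L^2(Q)$. Choose a nonzero bounded $h$ orthogonal to $1,a_1,\dots,a_L$. Scale it so that $|h|\le\frac12$ and so that $Q'=(1+h)Q$ satisfies $D(Q'\|Q)<R/2$. Let $v=\mathbb E_{Q'}[h]=\mathbb E_Q[h^2]>0$.

The costs have the same means under $Q$ and $Q'$. By [1, Prop. 1], both $Q^n(\mathcal D_n)$ and $Q'^n(\mathcal D_n)$ are $\Omega(n^{-L/2})$ for all sufficiently large $\delta$.

By Hoeffding's inequality, outside an event of exponentially small $Q'^n$-probability we have both $h^n\ge2nv/3$ and $dQ'^n/dQ^n\le e^{nR/2}$. Changing measure, each codeword of the ensemble satisfies $h^n\ge2nv/3$ with probability $\Omega(n^{-L/2}e^{-nR/2})$. At rate $R$, some incorrect codeword therefore does so with probability tending to one.

Hoeffding's inequality under $Q^n$, together with $\mu_n=\Omega(n^{-L/2})$, shows that the transmitted codeword satisfies $h^n\le nv/3$ with probability tending to one. By homogeneity, it also satisfies $\sum_j\log w(X_j,Y_j)\le n(C+1)$ with probability tending to one.

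Take $b=Kh$, where $Kv/3>C+1-\log w_0$. On the events above, the incorrect codeword has the strictly larger metric.
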